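# Open Principal-Aligned Prediction Markets: A Tight Cubic Subsidy for Conditionally Independent Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader who bets on a disaster gains from causing it. Shi, Conitzer and Guo showed that removing this incentive, while guaranteeing each of $n$ agents a fixed reward for accuracy, takes a subsidy linear in $n$. This suggests that such markets cannot be opened to the public. We show that they can, if the guarantee is placed on the forecast.

Consider a binary outcome and risk-neutral agents with a common prior and conditionally independent information. Hidden among them are, on average, $k$ experts who can each buy a signal at cost at most $c$. Being an expert is itself uninformative. We give a market that anyone may enter under any number of names, that pays nobody when the bad outcome occurs, and that loses at most $48c(k/\varepsilon)^3$ for every $n$. In every Bayes–Nash equilibrium, its mean squared error is at most $\varepsilon$ above that of a Bayesian who sees all free information and all the experts' signals.

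For small $\varepsilon$, this subsidy is optimal up to a constant factor among all voluntary mechanisms that do not reward sabotage, including sabotage that shows up in other agents' information. We prove weaker guarantees for correlated information and, under a cone condition on harmful actions, for many outcomes.

## 1 Introduction

A prediction market pays people for knowing what will happen, and one way to know is to make it happen. An engineer who bets that a product will ship late can delay it. A market on terrorist attacks offers a prize to an attacker. Shi, Conitzer and Guo [18, 19] call a mechanism *principal-aligned* if it never rewards an action that hurts its organizer.

Their main result for many agents is negative. An aligned mechanism that gives each of $n$ agents an incentive $c$ to report accurately, whatever the others report, needs subsidy $cn$. Shi [18] concludes that alignment may be affordable inside a firm, but perhaps not with free entry, since people with nothing to contribute would come for the money.

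Yet the main attraction of a market is that the organizer need not know who is informed. We therefore ask whether an aligned market can admit everybody, on a fixed budget, and still get the informed few to do costly research and reveal it.

It can, and the mechanism is simple. Take Hanson's logarithmic market maker [11] for the *good* outcome and open it at a price very close to zero. Accept only buy orders, collect them simultaneously, and charge each order as if it had arrived last. Nobody is ever short, so nobody gains from the bad outcome. Uninformed traders may take much of the subsidy, but we show that they cannot push the average price far above fair value, so research stays profitable. Bad news enters the price when an agent buys less than the others expect.

Our main result concerns a binary outcome, conditionally independent information, and experts whose expertise is not itself news. In this setting, the subsidy needed to come within a small $\varepsilon$ of $k$ unidentified experts is

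$$\Theta\big(c\,(k/\varepsilon)^3\big),$$

with no dependence on $n$. The upper bound holds in every equilibrium of one mechanism, which is told only $c$, $k$ and $\varepsilon$. The lower bound holds in the best equilibrium of any aligned mechanism, even one that is interactive and knows the prior. It uses a notion of alignment that is stronger than that of [18] and that our market satisfies.

This does not contradict the linear bound. We give up dominant-strategy truthfulness and a fixed incentive for every agent in every situation, and we guarantee the accuracy of the forecast instead.

Section 3 defines the model and the market. Section 4 proves the upper bound (Theorem 2) and the lower bound (Theorem 3), along with a guarantee for arbitrarily correlated information (Theorem 1). Section 5 treats many outcomes under the strict cone condition of [18].

## 2 Review of Related Works

The closest work is [18, 19], from which we take the idea of expressing alignment as monotonicity of a convex cost function. Other papers study traders who can influence the outcome [1, 3, 6, 15] or who care about the resulting decision [2, 20]. Freeman, Lahaie and Pennock [8] obtain honest resolution of a market by limiting each trader's budget. We know of no earlier mechanism that combines exact alignment, free entry, bounded subsidy and an accuracy guarantee with costly information.

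Without alignment, aggregation by strategic traders is well studied. Chen et al. [4] treat conditionally independent signals. Ostrovsky [14] proves aggregation in every equilibrium for separable securities, and Galanis and Mikhalishchev [9] add costly signals. In all of these markets, traders may bet on the bad outcome.

Several of our ingredients are known:

- Our payment rule is that of Conitzer's pivotal information mechanism [5], applied to a logarithmic opinion pool [10]. His mechanism computes posteriors from a known prior. Ours needs no prior, and its restriction to buy orders yields alignment, bounded loss and resistance to false names together.
- The induced game has a potential [13], and Theorem 1 builds on Radner's observation [17] that individual optimality implies joint optimality in smooth convex team problems.
- Diamond and Verrecchia [7] showed that a missing purchase is bad news when short sales are restricted.
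- Our lower bound measures the incentive to acquire information by a Jensen gap, as in [12, 16].

## 3 Principal-Aligned Open Markets

### 3.1 Agents, Mechanisms and Accuracy

The outcome is $\theta\in\{0,1\}$. Both values have positive probability, and the principal prefers $1$.

**Definition 1.** In an *environment*, each of $n$ risk-neutral agents sees a private type $\tau_j$ for free. Agent $j$ may also pay a cost $c_j(\tau_j)\ge0$, unobserved, to see a signal $s_j$. These variables take finitely many values, and the agents share a prior over them and $\theta$. No value of $(\tau_j,s_j)$ rules out $\theta=0$. The environment is *independent* if the pairs $(\tau_j,s_j)$ are mutually independent given $\theta$.

The assumption that $\theta=0$ is never ruled out is used only to show that an equilibrium exists.

**Definition 2.** A *panel* specifies, for each $j$, a set $E_j$ of *expert* types. Each $\tau\in E_j$ must satisfy $c_j(\tau)\le c$ and

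$$\Pr(\tau_j=\tau\mid\theta=1)=\Pr(\tau_j=\tau\mid\theta=0).$$

The panel's *size* is $\sum_j\Pr(\tau_j\in E_j)$. Its forecast $\mu_E$ is the probability of $\theta=1$ given all $n$ types and the signals of all agents with $\tau_j\in E_j$. A forecast $Q\in[0,1]$ is *$(c,k,\varepsilon)$-accurate* if, for every panel of size at most $k$,

$$\mathbb E(Q-\theta)^2\le\mathbb E(\mu_E-\theta)^2+\varepsilon .$$

Throughout, $c>0$, $k$ is a positive integer and $0<\varepsilon\le1$. The experts may be $k$ particular people, or each agent may privately be an expert with probability $k/n$.

A *mechanism* exchanges messages with the agents, possibly at random and over many rounds. It outputs a forecast and, once $\theta$ is known, makes net payments $t_j$. Participation is voluntary: an agent who stays out receives $0$. An agent may buy her signal at any time, even before entering. Expected payments under all strategies are assumed finite, and *equilibrium* means Bayes–Nash equilibrium, possibly mixed.

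**Definition 3.** A mechanism's *subsidy* is the supremum of $\sum_jt_j$ over all plays and outcomes. It is *open* if its rules do not depend on $n$ or on the environment, and no agent can gain by using several identities.

A *message strategy* $\sigma$ is a way of playing that uses neither one's type nor one's signal. Fix the strategies of the agents other than $j$, and let $T^i_j(\sigma)$ be $j$'s expected payment from $\sigma$ given $\theta=i$. Her *cost function* is

$$G_j(q)=\sup_\sigma\,\big[qT_j^1(\sigma)+(1-q)T_j^0(\sigma)\big].$$

It is the most she can expect when the good outcome has probability $q$.

**Definition 4.** A mechanism is *aligned* if $G_j$ is non-decreasing on $[0,1]$ for every $j$ and all strategies of the other agents.

When the others send fixed reports, this is the definition in [18]. We also let their reports depend on their information. This covers an agent who commits sabotage early enough for the others to see its traces.

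### 3.2 Buy-Only Books

Let $\varphi(z)=\ln(1+e^z)$, so that $0<\varphi'<1$ and $0<\varphi''\le\frac14$. The forecast $\varphi'(z)$ has log-odds $z$, and its logarithmic loss is

$$\ell(z)=\varphi(z)-\theta z\ge0 .$$

**Definition 5.** In a *book* with depth $b>0$ and offset $L>0$, the agents simultaneously submit orders $y_j\ge0$. Let $Z=-L+\sum_jy_j$. The *price* is $P=\varphi'(Z)$, and agent $j$ receives

$$t_j=b\big[\theta y_j-\varphi(Z)+\varphi(Z-y_j)\big]=b\big[\ell(Z-y_j)-\ell(Z)\big].\tag{1}$$

Thus she gets $by_j$ shares of the good outcome and pays what the logarithmic market maker would charge after filling all other orders.

**Lemma 1.** *In a book:*

1. *$t_j\ge0$ if $\theta=1$, $t_j\le0$ if $\theta=0$, and $t_j=0$ if $y_j=0$.*
2. *Merging two orders never lowers their total payment.*
3. *$\sum_jt_j\le b(L+1)$.*

*Proof.* Part 1 follows from $0<\varphi'<1$. Merging $y$ and $y'$ leaves $Z$ unchanged and raises their total payment by $b$ times

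$$\varphi(Z)-\varphi(Z-y)-\varphi(Z-y')+\varphi(Z-y-y')=\int_0^1\!\!\int_0^1yy'\,\varphi''(Z-\xi y-\xi'y')\,d\xi\,d\xi'\ge0.\tag{2}$$

Merging all the orders gives $\sum_jt_j\le b[\ell(-L)-\ell(Z)]\le b\varphi(L)\le b(L+1)$. ∎

Depth pays for research, while a large offset leaves room for many agents to express bad news. We obtain both by running several books.

**Definition 6.** The *ladder* with parameters $(b,L)$ runs books $r=0,1,2,\dots$ simultaneously. Book $r$ has depth $b_r=4^{-r}b$, offset $L_r=2^rL$ and price $P_r$. Each agent buys a finite total number of shares. The forecast is $Q=\limsup_rP_r$.

Two of these books suffice if an upper bound on $n$ is known (Remark 1).

By Lemma 1, the ladder is open and has subsidy at most $b(2L+\frac43)$. It is aligned because $T^1_j\ge0\ge T^0_j$. In fact, no agent or coalition can gain by turning a good outcome into a bad one, however the orders change as a result.

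**Lemma 2.** *The ladder has an equilibrium in every environment.*

The proof is in the appendix.

## 4 Minimum Subsidy for Open Markets

### 4.1 What the Prices Aggregate

Fix an equilibrium of the ladder. Let $I_j=(\tau_j,s_j)$ if $j$ buys her signal and $I_j=(\tau_j,\bot)$ otherwise, and let $I=(I_1,\dots,I_n)$. In Lemma 3 and Theorem 1, the environment is arbitrary and $b,L,y_j,Z,P$ refer to any one book.

**Lemma 3.** *Almost surely, $y_j$ is a function of $I_j$. Moreover:*

1. *$\mathbb E[\theta-P\mid I_j]\le0$, with equality where $y_j>0$.*
2. *Suppose $c_j(\tau)\le c$ and the event $N=\{I_j=(\tau,\bot)\}$ has positive probability. Then for every function $g$ of $s_j$ with values in $[0,1]$,*
$$\mathbb E[(\theta-P)g\mid N]\le\sqrt{c/(2b)}.$$
3. *$\mathbb E[P-\theta]\le1/(2L)$.*

*Proof.* Let $Z_{-j}=Z-y_j$. Payments add across books, and an agent's own randomization tells her nothing more once $I_j$ is given. So by (1), her order minimizes

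$$y\mapsto\mathbb E[\ell(Z_{-j}+y)-\ell(Z_{-j})\mid I_j]$$

over $y\ge0$. This function is strictly convex, so the minimizer is unique. Its derivative at $y_j$ is $\mathbb E[P-\theta\mid I_j]$, which gives part 1.

For part 2, call the left side $A$ and assume $A>0$. On $N$, the agent could buy her signal and add $hg$ to her order. Since $\varphi''\le\frac14$, her conditional expected payment would rise by at least $b(hA-h^2/8)$. At $h=4A$ this equals $2bA^2$, which therefore cannot exceed $c$.

For part 3, part 1 gives $\mathbb E[(\theta-P)y_j]=0$. Summing over $j$ gives $\mathbb E[(\theta-P)(Z+L)]=0$, so

$$L\,\mathbb E[P-\theta]=\mathbb E[(\theta-P)Z].$$

Whenever $(\theta-P)Z$ is positive, it equals $|Z|/(1+e^{|Z|})\le|Z|e^{-|Z|}<\frac12$. ∎

Part 3 is what makes free entry harmless: the average overpricing is at most $1/(2L)$, however many agents compete.

**Theorem 1.** *Let $S$ be a set of agents whose costs are always at most $c$, and let*

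$$Z^*=\alpha+\sum_{j=1}^nf_j(I_j)+\sum_{j\in S}g_j(\tau_j,s_j),$$

*where $\alpha\ge-L$, $f_j\ge0$ and $0\le g_j\le R$. Then, in any environment and any equilibrium,*

$$\mathbb E\,\ell(Z)\le\mathbb E\,\ell(Z^*)+|S|\,R\sqrt{c/(2b)}.$$

*Proof.* By convexity, $\ell(Z)-\ell(Z^*)\le(\theta-P)(Z^*-Z)$, and

$$Z^*-Z=(\alpha+L)+\sum_jf_j+\sum_{j\in S}g_j-\sum_jy_j.$$

Multiply by $\theta-P$ and take expectations. By Lemma 3(1), the terms $\alpha+L$ and $f_j$ contribute at most $0$, and each $y_j$ contributes exactly $0$.

For $g_j$, condition on $I_j$. If $j$ bought her signal, then $g_j$ is a function of $I_j$ and contributes at most $0$. Otherwise Lemma 3(2) bounds its contribution by $R\sqrt{c/(2b)}$. ∎

So even with correlated information, the price competes with additive logistic models built from signals that may never have been bought. Under independence, the Bayesian posterior is close to such a model. We state this for $m$ outcomes and prove it in the appendix.

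**Lemma 4.** *Let $X_1,\dots,X_h$ be finite-valued and independent given an outcome with $m$ possible values, and let $M\ge\ln2$. There are vectors $w_0,w_1(X_1),\dots,w_h(X_h)\in[-M,M]^m$, with $w_0$ constant, such that the following holds. The forecast giving outcome $i$ probability proportional to $\exp\sum_{j=0}^hw_j(i)$ has expected logarithmic loss at most $(h+1)me^{-M}$ above that of the posterior.*

**Lemma 5.** *In an independent environment, let $\mu=\mathbb E[\theta\mid I]$. Then*

$$\mathbb E(P_r-\mu)^2\le(n+1)e^{-L_r/(2n+2)},$$

*and $Q=\mu$ almost surely.*

*Proof.* Let $M=L_r/(2n+2)$. The bound is trivial if $M<\ln2$. Otherwise apply Lemma 4 to $I_1,\dots,I_n$, which are independent given $\theta$. The resulting log-odds are $\alpha+\sum_jf_j$, where

$$f_j=w_j(1)-w_j(0)+2M\ge0,\qquad\alpha=w_0(1)-w_0(0)-2nM\ge-L_r.$$

By Theorem 1 with $S=\emptyset$, the expected logarithmic loss of $P_r$ exceeds that of $\mu$ by at most $2(n+1)e^{-M}$. Since $P_r$ is a function of $I$, this excess is $\mathbb E\,\mathrm{KL}(\mu\|P_r)$. By Pinsker's inequality, it is at least $2\,\mathbb E(P_r-\mu)^2$. Finally, $I$ takes finitely many values, so $P_r\to\mu$ almost surely. ∎

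### 4.2 Which Signals Are Bought

The ladder aggregates everything that the agents learn. It remains to show that they learn enough.

**Theorem 2.** *The ladder with $b=8c(k/\varepsilon)^2$ and $L=2k/\varepsilon$ is open and aligned, and its subsidy is at most $48c(k/\varepsilon)^3$. In every independent environment, with any number of agents, an equilibrium exists and every equilibrium yields a $(c,k,\varepsilon)$-accurate forecast.*

*Proof.* Since $L\ge2$, the subsidy is at most $3bL=48c(k/\varepsilon)^3$. Only accuracy remains. Fix an equilibrium and a panel of size at most $k$. By Lemma 5, $Q=\mu$. Below, $P$, $Z$ and $y_j$ refer to book $0$.

For $\tau\in E_j$, let $d_{j\tau}$ be the total variation distance between the laws of $s_j$ given $(\tau_j=\tau,\theta=1)$ and given $(\tau_j=\tau,\theta=0)$. Let $N_{j\tau}=\{I_j=(\tau,\bot)\}$ be the event that this expert is present but does not buy.

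*Step 1: an unbought signal is worth little.* We claim that whenever $N=N_{j\tau}$ has positive probability,

$$d_{j\tau}\,\mathbb E[\mu(1-\mu)\mid N]\le\varepsilon/k.\tag{3}$$

Put $\rho_0=\mathbb E[(1-\theta)P\mid N]$ and $\rho_1=\mathbb E[\theta(1-P)\mid N]$. Because $P$ and $N$ are determined by $I$,

$$\rho_0+\rho_1=\mathbb E[(1-\mu)P+\mu(1-P)\mid N]\ge\mathbb E[\mu(1-\mu)\mid N].\tag{4}$$

Next we show that

$$0\le\rho_0-\rho_1=\mathbb E[P-\theta\mid N]\le1/(2L).\tag{5}$$

Lemma 3(1) gives the lower bound, with equality if $y_j>0$ on $N$. Suppose instead that $y_j=0$ on $N$. Expertise is uninformative and the environment is independent, so $N$ is independent of $(\theta,Z_{-j})$. Hence, by Lemma 3(3),

$$\mathbb E[P-\theta\mid N]=\mathbb E[\varphi'(Z_{-j})-\theta]\le\mathbb E[P-\theta]\le1/(2L).$$

Now choose an indicator $g$ of a set of signal values such that $x_i=\mathbb E[g\mid\tau_j=\tau,\theta=i]$ satisfy $x_1-x_0=d_{j\tau}$. Given $N$ and $\theta$, the signal is independent of $P$. So by Lemma 3(2),

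$$\sqrt{\frac c{2b}}\ \ge\ \rho_1x_1-\rho_0x_0\ =\ \frac{(\rho_0+\rho_1)d_{j\tau}}2-(\rho_0-\rho_1)\frac{x_0+x_1}2 .$$

With (5), this gives $(\rho_0+\rho_1)d_{j\tau}\le\sqrt{2c/b}+1/L=\varepsilon/k$. Now (4) yields (3).

*Step 2: adding up the unbought signals.* Let $\mu^+$ be the posterior given $I$ and all the unbought expert signals. Given $I$ and $\theta=i$, these signals have a product law $F_i$. The total variation distance between $F_0$ and $F_1$ is therefore at most

$$\Delta=\sum_j\sum_{\tau\in E_j}d_{j\tau}\mathbf 1_{N_{j\tau}}.$$

If $0<\mu<1$, Bayes' rule gives

$$\begin{aligned}\mathbb E[\mu^+(1-\mu^+)\mid I]&=\mu(1-\mu)\sum_s\frac{F_0(s)F_1(s)}{\mu F_1(s)+(1-\mu)F_0(s)}\\&\ge\mu(1-\mu)\sum_s\min\{F_0(s),F_1(s)\}\ \ge\ \mu(1-\mu)(1-\Delta).\end{aligned}$$

The resulting inequality is trivial if $\mu\in\{0,1\}$. A posterior $\nu$ has mean squared error $\mathbb E[\nu(1-\nu)]$, so by (3),

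$$\mathbb E(\mu-\theta)^2-\mathbb E(\mu^+-\theta)^2\le\mathbb E[\mu(1-\mu)\Delta]\le\frac\varepsilon k\sum_j\sum_{\tau\in E_j}\Pr(N_{j\tau})\le\varepsilon .$$

Since $\mu^+$ uses all the information behind $\mu_E$, it is at least as accurate as $\mu_E$. ∎

**Remark 1.** If $n\le\bar n$ is known, keep only book $0$ and one book with $L_r\ge(2\bar n+2)\ln((\bar n+1)/\varepsilon)$. The same proofs, with $\mathbb E(P_r-\theta)^2=\mathbb E(\mu-\theta)^2+\mathbb E(P_r-\mu)^2$, show that $P_r$ is $(c,k,2\varepsilon)$-accurate.

### 4.3 A Matching Lower Bound

The cube has a simple source. An expert who looks for a rare alarm usually finds nothing, which raises her belief by only about $\varepsilon/k$. To repay her cost, an aligned mechanism must let her hold about $ck/\varepsilon$ shares. Anyone else who is equally hopeful will take as many. There can be about $(k/\varepsilon)^2$ such people before their pooled information makes the experts unnecessary.

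**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For all $c$, $k$ and $\varepsilon\le1/432$, there is an independent environment in which every aligned mechanism that has a $(c,k,\varepsilon)$-accurate equilibrium requires subsidy at least $\gamma c(k/\varepsilon)^3$. This includes mechanisms designed for that environment.*

*Proof.* Let $\kappa=108\varepsilon\le\frac14$, $a=\kappa/k$ and $n=\lfloor1/(8a^2)\rfloor$. Then $n\ge2k$ and $n\ge1/(16a^2)$. The two outcomes are equally likely. Given $\theta$, the agents are independent and distributed as follows.

- With probability $k/n$, an agent is an *expert*. Her signal costs $c$. It is an alarm with probability $a$ if $\theta=0$, and never if $\theta=1$.
- Otherwise her signal is constant, and her type is a bit that equals $\theta$ with probability $q^+=(1+a)/2$. Call her *hopeful* if the bit is $1$.

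The experts form a panel of size $k$. Fix an accurate equilibrium. Let $\pi_j$ be the probability that $j$ buys her signal given that she is an expert, and let $\bar\pi=\frac1n\sum_j\pi_j$.

*Step 1: $\bar\pi\ge1/108$.* The forecast depends only on the types, the experts' signals and independent random choices. Accuracy therefore implies $\mathbb E(Q-\mu_E)^2\le\varepsilon$.

Let $Q^\circ$ be the forecast obtained from the same types and random choices with all alarms removed. Then $Q=Q^\circ$ unless some purchased signal is an alarm. Whether $j$ buys does not depend on $s_j$, so this has probability at most $\sum_j(k/n)\pi_ja=\kappa\bar\pi$. Thus

$$\varepsilon\ge\mathbb E(Q^\circ-\mu_E)^2-\kappa\bar\pi.\tag{6}$$

Condition on $\theta=0$, the types and the random choices, which fixes $Q^\circ$. If there are $h$ experts, no alarm exists with probability $\beta=(1-a)^h$. In that case $\mu_E\ge\nu$, where $\nu$ is the posterior given the types alone. Otherwise $\mu_E=0$. The conditional mean of $(Q^\circ-\mu_E)^2$ is at least the conditional variance of $\mu_E$, hence at least $\beta(1-\beta)\nu^2$.

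Given only $\theta=0$ and the set of experts, the mean of $1/\nu$ is

$$1+\Big(1+\frac{4a^2}{1-a^2}\Big)^{n-h}\le1+e^{8/15}<3.$$

By Jensen's inequality, the corresponding mean of $\nu^2$ is at least $1/9$. Also $h$ is binomial with parameters $n$ and $k/n$, so

$$\mathbb E[\beta-\beta^2]=\Big(1-\frac\kappa n\Big)^n-\Big(1-\frac{\kappa(2-a)}n\Big)^n\ge1-\kappa-e^{-7\kappa/4}\ge\frac{3\kappa}4-\frac{49\kappa^2}{32}\ge\frac\kappa3 .$$

Since $\Pr(\theta=0)=\frac12$, inequality (6) gives $\kappa/108\ge\kappa/54-\kappa\bar\pi$, as required.

*Step 2: hopeful agents are expensive.* Write $G=G_j$ for $j$'s cost function against the others' equilibrium strategies. It is non-decreasing by alignment and non-negative by voluntary participation.

Once $j$'s type and signal are fixed, her behavior is a message strategy $\sigma$. By independence, it pays $T^i_j(\sigma)$ given $\theta=i$, whatever that type and signal are. An expert's posterior given her signal is $0$ or $1/(2-a)$, and both are at most $q^+$. Her expected payment is therefore at most $G(q^+)$. She can approach $G(\frac12)$ without buying, so

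$$G(q^+)-G(\tfrac12)\ge c\pi_j.$$

A hopeful agent has belief $q^+$, so her equilibrium strategy attains $G(q^+)$. The same strategy pays at most $G(\frac12)$ at belief $\frac12$. Its payments thus satisfy $(T^1_j-T^0_j)\,a/2\ge c\pi_j$, and

$$T^1_j=G(q^+)+(1-q^+)(T^1_j-T^0_j)\ge\frac{3c\pi_j}{4a}.$$

*Step 3: no type pays this back.* Consider any type, with belief $q\in(0,1)$. Her expected payment is at least $G(q)$. Given $\theta=0$, it is at most $G(0)\le G(q)$. Given $\theta=1$, it is therefore at least $G(q)\ge0$.

Given $\theta=1$, each agent is hopeful with probability at least $\frac14$. Hence

$$\mathbb E\Big[\sum_jt_j\ \Big|\ \theta=1\Big]\ge\frac{3c}{16a}\,n\bar\pi\ge\frac c{9216\,a^3}.$$

Substituting $a=108\varepsilon/k$ proves the theorem. ∎

**Remark 2.** Without alignment, the ordinary sequential logarithmic market has a $(c,k,\varepsilon)$-accurate equilibrium in every independent environment, with subsidy $O(ck/\varepsilon)$ (see the appendix). So alignment does raise the subsidy, but the increase is governed by $k/\varepsilon$ rather than $n$.

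**Remark 3.** The linear bound of [18] returns if the principal wants research from agents whose type is already bad news. Suppose each agent is occasionally *suspicious*, with a signal of cost $c$ and a belief below $\frac12$ whatever it shows. Otherwise she has no signal and a belief $q\in[\frac12,\frac23]$. If suspicious agents always buy, the argument of Step 2 gives $T^1_j-T^0_j\ge c$ for the other type, and so $T^1_j\ge c/3$. By Step 3, the subsidy is $\Omega(cn)$.

## 5 Extensions: Many Outcomes and Uncertain Utilities

Now let the outcome be $\omega\in\{1,\dots,m\}$, and assume that no single agent's information rules out any outcome. In [18], uncertain utilities and restricted actions determine a set of *bad directions* $v=p'-p$, which are the certainly harmful changes of distribution that an agent can cause. These lie in a *strict cone* if some $z\ne0$ and $\delta>0$ satisfy $z\cdot v\ge\delta\|z\|\|v\|$ for every bad $v$. Under this condition, [18] aligns any bounded proper scoring rule by adding a bonus for each agent. We obtain a forecast of the whole distribution with a subsidy independent of $n$.

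Call a claim $x\in\mathbb R^m$ *safe* if $x\cdot v\le0$ for every bad $v$. Under the cone condition, $-z$ is an interior point of the safe claims. Choose an interior point $u$ with distinct coordinates, and number the outcomes so that $u_1<\dots<u_m$. Let $K$ be the closed convex cone of safe claims with non-decreasing coordinates. Scale $u$ so that $u+[-1,1]^m\subseteq K$, and put $D=u_m-u_1+2$.

**Definition 7.** A *$K$-book* takes orders $y_j\in K$, identifying orders that differ by a constant. It sets

$$Z=-Lu+\sum_jy_j,\qquad\varphi(Z)=\ln\sum_ie^{Z_i},\qquad P=\nabla\varphi(Z),\qquad\ell(Z)=\varphi(Z)-Z_\omega,$$

and pays $t_j=b[\ell(Z-y_j)-\ell(Z)]$. A *$K$-ladder* combines $K$-books as in Definition 6.

**Theorem 4.** *Suppose the bad directions lie in a strict cone. Let $M=\ln(2m(k+1)/\varepsilon)$, $L=(k+1)M$ and $b=2c(kMD/\varepsilon)^2$. The $K$-ladder is open and has subsidy $O(c(kMD)^3/\varepsilon^2)$. It is aligned in the sense of [18]: with the other orders fixed, no bad direction raises an agent's best expected payment.*

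*In every independent environment an equilibrium exists, and in every equilibrium:*

1. *The prices $P_r$ converge almost surely to the posterior distribution given $I$.*
2. *Let $S$ be any fixed set of $k$ agents whose costs are always at most $c$. Both $P_0$ and $\lim_rP_r$ have expected logarithmic loss at most $\varepsilon$ above that of the posterior given $(\tau_j,s_j)_{j\in S}$.*

*Proof.* As a function of $\omega$, each payment is a safe claim plus a constant, which gives alignment.

In (2), the integrand becomes the covariance of $y$ and $y'$ under a distribution on outcomes. Both are non-decreasing, so the covariance is non-negative by Chebyshev's sum inequality. Merging therefore never hurts, and book $r$ pays at most $b_r\ell(-L_ru)\le b_r(L_rD+\ln m)$. Summing over $r$ gives the subsidy. Existence is proved in the appendix.

Let $O$ be the indicator vector of $\omega$. The function $\ell$ is strictly convex modulo constants, so orders are again functions of $I_j$. An agent may add any element of $K$ to her order or rescale it. Hence

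$$\mathbb E[(O-P)\cdot f\mid I_j]\le0\quad(f\in K),\qquad\mathbb E[(O-P)\cdot y_j\mid I_j]=0.$$

If the coordinates of $g\in K$ lie in an interval of length $R$, then the second derivative of $\ell$ along $g$ is a variance, and is at most $R^2/4$. The deviation in Lemma 3(2) thus gives $\mathbb E[(O-P)\cdot g\mid N]\le R\sqrt{c/(2b)}$ for any such $g$ depending on $s_j$.

These are the only facts used to prove Theorem 1. Its bound therefore holds for

$$Z^*=-Lu+g_0+\sum_jf_j(I_j)+\sum_{j\in S}g_j(\tau_j,s_j),$$

where $g_0$ is constant, $g_0$ and all the $f_j$ and $g_j$ take values in $K$, and each $g_j$ with $j\in S$ has coordinates in an interval of length $R$. The same holds in book $r$ with $b_r$ and $L_r$.

For part 1, apply Lemma 4 to $I_1,\dots,I_n$ with $M_r=L_r/(n+1)$, for large $r$. Take $g_0=M_ru+w_0$, $f_j=M_ru+w_j$ and $S=\emptyset$. These vectors lie in $K$, and $Z^*=\sum_jw_j$. The expected divergence from the posterior to $P_r$ is at most $(n+1)me^{-M_r}$, which tends to $0$. Convergence follows as in Lemma 5.

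For part 2, apply Lemma 4 to $(\tau_j,s_j)_{j\in S}$. Take $f_j=0$, and $g_j=Mu+w_j$ for $j\in S\cup\{0\}$, so that $R=MD$. The excess loss of $P_0$ is at most

$$(k+1)me^{-M}+kMD\sqrt{c/(2b)}=\varepsilon/2+\varepsilon/2.$$

The posterior given $I$ is at least as accurate as $P_0$, which is a function of $I$. ∎

## 6 Discussion

For a binary outcome and conditionally independent information, an aligned market can be open to everyone on a budget that does not grow with the crowd. The results suggest three lessons for a designer.

- The budget can be set by the amount of research wanted. Neither identity checks nor position limits are needed.
- Short sales are not needed to aggregate bad news. A low opening price supplies a stock of long positions, and pessimists speak by taking less of it.
- Some research remains expensive. Inducing rare, already suspicious agents to investigate costs $\Omega(cn)$ by Remark 3, although what they know for free is aggregated by Lemma 5.

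The bounds on loss and the absence of rewards for sabotage hold however the agents behave. The accuracy guarantees need a common prior, risk neutrality, enough capital and exact equilibrium play, including in the later books, where stakes are small. Theorem 1 for book $0$, and the bound on $P_0$ in Theorem 4, use only stakes that are independent of $n$. We do not address actions that mislead other traders while leaving the outcome unchanged. It remains open whether a subsidy polynomial in $k/\varepsilon$ can match the full Bayesian benchmark for broad classes of correlated signals.

## Appendix A: Omitted Proofs

*Proof of Lemma 2.* There are finitely many ways to specify which types buy their signals. For each, choose the orders in every book $r$, as functions of the $I_j$, to minimize $\mathbb E\,\ell(Z_r)$.

A minimizer exists. Indeed, $\ell\ge0$ always, $\ell(Z_r)\ge y_j-L_r$ when $\theta=0$, and every value of $I_j$ occurs together with $\theta=0$ with positive probability. Zero orders have loss at most $L_r+1$, so the minimizing orders are $O(L_r)$ as $r\to\infty$. The total number of shares is therefore finite.

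Among these finitely many profiles, take one that minimizes

$$\Phi=\sum_rb_r\,\mathbb E\,\ell(Z_r)+\mathbb E[\text{total cost of purchased signals}].$$

By (1), an agent's expected utility is $-\Phi$ plus terms that do not depend on her strategy. So no pure deviation is profitable, and hence no mixed one is.

For a $K$-ladder, normalize $y_j(1)=0$, so that $0\le y_j(i)\le y_j(m)$ for all $i$. When $\omega=1$ we have $\ell(Z_r)\ge y_j(m)-L_rD$, and the same argument applies. ∎

*Proof of Lemma 4.* Let $\eta=e^{-M}$ and let $p$ be the prior. For observed values $x=(x_1,\dots,x_h)$, write $\lambda_j(i)=\Pr(X_j=x_j\mid\omega=i)$ and $\Lambda_j=\sum_i\lambda_j(i)$. Set

$$w_0(i)=\ln(p_i+\eta),\qquad w_j(i)=\ln\big(\lambda_j(i)/\Lambda_j+\eta\big).$$

These lie in $[-M,M]$ because $\eta\le\frac12$. The posterior and the new forecast are proportional, respectively, to

$$W_i=p_i\prod_j\lambda_j(i),\qquad W_i'=(p_i+\eta)\prod_j\big(\lambda_j(i)+\eta\Lambda_j\big).$$

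Let $W=\sum_iW_i$, which is the probability of $x$, and let $W'=\sum_iW'_i$. Since $W_i\le W'_i$, Jensen's inequality bounds the excess loss by

$$\mathbb E\ln\frac{W_\omega W'}{W'_\omega W}\le\mathbb E\ln\frac{W'}W\le\ln\sum_xW'(x)=(h+1)\ln(1+m\eta)\le(h+1)m\eta.$$

The equality uses $\sum_{x_j}\lambda_j(i)=1$ and $\sum_{x_j}\Lambda_j=m$. ∎

*Proof of Remark 2.* Let the agents trade once each, in order, with a logarithmic market maker of depth $b=ck/(2\varepsilon)$ that opens at $\frac12$. Its subsidy is $b\ln2$. It is an equilibrium for each agent to move the price to her posterior, buying her signal exactly when $b$ times its conditional mutual information with $\theta$ exceeds her cost. By independence, the final price is $\mathbb E[\theta\mid I]$.

For an expert $j$ who does not buy, that mutual information given $I_1,\dots,I_j$ is at most $c/b$. Given $\theta$ and this history, the later agents' information and the other unbought signals are independent of $s_j$. Conditioning on them therefore cannot raise the mutual information on average. By the chain rule, the unbought signals of a panel of size at most $k$ carry at most $kc/b$ information about $\theta$ given $I$. By Pinsker's inequality, they lower the mean squared error by at most $kc/(2b)=\varepsilon$. ∎
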